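\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\cC{{\mathcal C}}
\def\cG{{\mathcal G}}
\def\cK{{\mathcal K}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\def\bT{{\mathbf T}}
\def\bR{{\mathbf R}}
\def\bW{{\mathbf W}}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{Thermodynamic limits of guessing trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The addition of a thermodynamic semiring is in general not associative, so long sums in which a few variables are repeated many times define new operations. We ask which entropies arise from these sums in the limit. To a nonzero continuous concave entropy $S$ that vanishes on deterministic distributions we attach an interval of temperatures $[T_-,T_+]$. We show that $S$ generates the Shannon entropy at exactly the finite temperatures in this interval. If $T_-=0$, we find all the entropies that $S$ generates, and they depend only on $T_+$. We also classify binary entropies up to mutual generation, under a regularity condition on their second derivative. Among these, a commutative entropy with $T_->0$ is determined by what it generates. For the Tsallis entropies, the passage from one behavior to the other occurs at order one.
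\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In their Witt construction in characteristic one, Connes and Consani \cite{Co}, \cite{CC} deform the addition of an idempotent semifield by means of the Shannon entropy $\Sh$. Marcolli and Thorngren \cite{MT} allowed an arbitrary information measure $S$ in its place. The resulting thermodynamic semiring has the addition
\[ x\oplus_S y=\max_{0\le p\le 1}\bigl(px+(1-p)y+S(p)\bigr), \]
which they interpret as the free energy of a mixture of two gases. A bracketed sum corresponds to a tree, which records an order of mixing, or equally a strategy in a guessing game. They show that, for commutative $S$, a relation between trees either follows from commutativity or forces $S$ to be the Shannon entropy.

\smallskip

Here we ask what can be built out of the failure of associativity. Take a large number of samples of $n$ gases and mix them along a tree. For the Shannon entropy, the result depends only on how many samples of each gas were used. For other entropies it depends on the tree, and the mixture behaves as if it obeyed a new entropy on $n$ states. We say that $S$ \emph{generates} $H$ if these effective entropies approximate $H$ uniformly, up to additive constants. Which entropies does $S$ generate, and can $S$ be recovered from them?

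\smallskip

The definitions are given in \S\ref{prelimSec}. All our information measures are continuous and concave, and vanish on deterministic distributions. To a nonzero measure, or a family of measures, we attach an interval $[T_-,T_+]\subseteq[0,\infty]$. For a binary $S$ of class $C^2$ on $(0,1)$, it is the closure of the range of the \emph{local temperature}
\begin{equation}\label{theta}
\theta_S(p)=-p(1-p)S''(p).
\end{equation}

\smallskip

In \S\ref{intervalSec} we prove that $S$ generates $T\Sh$ if and only if $T_-\le T\le T_+$. No smoothness or symmetry is needed. In particular every nonzero measure generates an associative semiring of positive temperature.

\smallskip

In \S\ref{tropSec} we treat the case $T_-=0$. Here $S$ generates a measure $H$, of any arity, exactly when $T_+\Sh-H$ is concave. If also $T_+=\infty$, it generates every information measure.

\smallskip

The case $T_->0$ is quite different, and it takes up \S\ref{pathSec} and \S\ref{rigidSec}. We work there with \emph{regular} binary measures, those for which $\theta_S$ extends to a continuous map $[0,1]\to[0,\infty]$. Two of them generate each other exactly when they agree up to $p\mapsto1-p$, or when both are limits of Shannon sums nested at temperatures in their common interval. We deduce that a commutative regular measure with $T_->0$ is equivalent in this sense to no other regular measure.

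\smallskip

We apply the results to the Tsallis and R\'enyi entropies in \S\ref{exSec}. For instance, all Tsallis entropies of order greater than one generate each other after a change of scale, while no two distinct binary ones of order less than one do. Some open questions are collected in \S\ref{furtherSec}.

\subsection{Earlier work}

The operadic characterizations of the Shannon entropy in \cite{BFL} and \cite{MT} concern exact relations. Limits of iterated operations are used to extend two-variable means to more variables \cite{LL}, but with a fixed scheme of iteration. We know of no earlier study of the set of all limits.

Two of our ingredients come from other subjects. The first is the comparison of curvatures that defines $T_\pm$. In the theory of prediction, $1/T_+$ is the mixability constant \cite{Vovk1} of the proper loss with Bayes risk $S$, as shown by van Erven, Reid and Williamson \cite{ERW}. The condition $T_->0$ corresponds to Vovk's fundamental losses \cite{Vovk2}; see also \cite{CW}. Lemma \ref{dual} is a nonsmooth form of this comparison.

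The second is Chatterjee's theorem \cite{Cha} that smooth, symmetric, monotone growth rules commuting with constants converge to the deterministic KPZ equation, whose solution is a Shannon sum. Proposition \ref{clt} is a variant of it, proved by the monotone scheme argument of \cite{BS} (see also \cite{CS}). What is new here is the question of generation and its answers, Theorems \ref{interval}, \ref{tropical} and \ref{rigid}.

\section{Preliminary notions}\label{prelimSec}

We use the max-plus convention, which differs by a sign from the min-plus convention of \cite{MT}. We absorb the temperature into the entropy, so that $\oplus_{S,T}$ becomes $\oplus_{TS}$.

Let $\Delta_n\subset\R^n$ be the simplex of probability vectors, and let $\Sh(p)=-\sum p_i\log p_i$. An \emph{information measure} of arity $n\ge2$ is a continuous concave function $S:\Delta_n\to\R$ that vanishes at the vertices. For $n=2$ we write $S(p)$ for $S(p,1-p)$, and we call $S$ commutative if $S(p)=S(1-p)$. The \emph{free energy} of $S$ is
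\[ F_S(x)=x_1\oplus_S\cdots\oplus_S x_n=\max_{p\in\Delta_n}\bigl(\langle p,x\rangle+S(p)\bigr). \]
A \emph{family} $\cS$ is a set of information measures, of any arities, with at least one nonzero member. A single nonzero measure counts as a family.

\subsection{Guessing trees with repeated labels}

A guessing tree $\bT$ over $\cS$ is a finite planar rooted tree in which each internal vertex $v$, with children $v1,\dots,vm$, carries an $m$-ary measure $S_v\in\cS$. The leaves have labels in $\{1,\dots,n\}$, and labels may be repeated. Putting $x_i$ at the leaves labelled $i$ and applying $F_{S_v}$ at each $v$, we obtain a function $F_\bT(x_1,\dots,x_n)$.

For a distribution $r$ on the leaves, let $r(v)$ be the mass below $v$. The entropy of the guessing game is
\[ S_\bT(r)=\sum_v r(v)\,S_v\Bigl(\frac{r(v1)}{r(v)},\dots,\frac{r(vm)}{r(v)}\Bigr). \]
If every label occurs, let $\bar S_\bT(p)$ be the maximum of $S_\bT(r)$ over those $r$ that give total mass $p_i$ to the label $i$, for each $i$. This function is concave and upper semicontinuous. Merging the nested maxima, as in \cite[\S10]{MT}, shows that $F_\bT$ is its free energy.

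\begin{defn}
The family $\cS$ generates an information measure $H$ on $\Delta_n$ if there are guessing trees $\bT_k$ over $\cS$, each using all $n$ labels, and constants $c_k$ such that $\bar S_{\bT_k}-c_k\to H$ uniformly on $\Delta_n$.
\end{defn}

The Legendre transform preserves uniform distances. An equivalent condition is therefore that $F_{\bT_k}-c_k\to F_H$ uniformly on $\R^n$.

\subsection{Closed classes}

Let $\cK$ be the set of convex nondecreasing functions $F:\R^n\to\R$, $n\ge1$, such that $F(x_1+c,\dots,x_n+c)=F(x)+c$. They are $1$-Lipschitz for the supremum norm, so pointwise and locally uniform convergence agree on $\cK$. Their subgradients are probability vectors.

A \emph{closed class} is a subset of $\cK$ that contains the functions $x\mapsto x_i+c$ and is stable under pointwise limits and under compositions $F(G_1,\dots,G_m)$. Let $\langle\cS\rangle$ be the smallest closed class containing $F_S$ for all $S\in\cS$.

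\begin{prop}\label{closed}
A family $\cS$ generates $H$ if and only if $F_H\in\langle\cS\rangle$.
\end{prop}

\proof
Necessity is clear. For sufficiency we have to dispose of the constants added to the variables, and then to make the convergence uniform.

Let $D$ be the set of the numbers $F_\bT(0)$. Feeding one input $y$ to all the leaves of $\bT$ gives $y+F_\bT(0)$. Hence $D$ is an additive monoid, and translations by elements of $D$ are realized by trees. We claim that the group $D-D$ is dense in $\R$.

Take a nonzero $S\in\cS$, of arity $m$, and put $F=F_S$, so that $F(0)>0$. If $D-D=a\Z$ with $a>0$, then $F$ maps $(a\Z)^m$ to $a\Z$. Let $x\in(a\Z)^m$ satisfy $F(x)>x_i$. If $F(x-ae_i)=F(x)-a$, then convexity gives $F(x+re_i)=F(x)+r$ for all $r\ge0$. This contradicts $F(x+re_i)-x_i-r\to S(e_i)=0$. Thus $F(x-ae_i)=F(x)$. Lowering the coordinates of $0$ one at a time, we get $F(-a,\dots,-a)=F(0)$, which is false. This proves the claim.

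It follows that any vector of constants can be approximated, modulo a common constant, by a vector with entries in $D$. So the limits of the functions $F_\bT-c$ form a closed class, which must be $\langle\cS\rangle$.

Now let $F_{\bT_k}-c_k\to F_H$ locally uniformly. Let $G$ be the function of a tree using all $n$ labels, so that $G(x)-\max_i x_i$ is bounded. For $M\in D$ put
\[ y_i=F_S\bigl(x_i,\,G(x)-M,\dots,G(x)-M\bigr). \]
Then $y_i+M$ is the function of a tree. Normalize $x$ by $\max_i x_i=0$. For fixed $M$ the vector $y$ stays in a bounded set, so $F_{\bT_k}(y)-c_k\to F_H(y)$ uniformly in $x$.

Let $M\to\infty$. On $\{x_i\ge-M/2\}$ we have $y_i-x_i\to0$ uniformly, and elsewhere both $x_i$ and $y_i$ tend uniformly to $-\infty$. Thus $e^{y_i}-e^{x_i}\to0$ uniformly. Since $H$ is continuous, $F_H$ extends to a continuous function of $(e^{x_i})_i\in[0,\infty)^n\setminus\{0\}$, given on the boundary by maximizing over a face of $\Delta_n$. Hence $F_H(y)-F_H(x)\to0$ uniformly. It remains to choose first $M$ and then $k$ large.
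\endproof

\subsection{Comparison with the Shannon sum}

For $q\in\Delta_n$ and $0<\beta<\infty$, put
\[ L^q_\beta(x)=\frac1\beta\log\sum_i q_ie^{\beta x_i},\qquad L^q_0(x)=\langle q,x\rangle. \]
We write $L_\beta$ when $q=(\frac12,\frac12)$. A closed class containing $L_\beta$ contains all the $L^q_\beta$, since complete binary trees give all dyadic weights. Up to a constant, the free energy of $T\Sh$ is $L^q_{1/T}$ with $q$ uniform.

For $F\in\cK$ and $0<\beta<\infty$, let
\[ \hat F(X)=\exp\bigl(\beta F(\beta^{-1}\log X_1,\dots,\beta^{-1}\log X_n)\bigr),\qquad X\in(0,\infty)^n. \]
We call $F$ \emph{$\beta$-convex} if $\hat F$ is convex, and \emph{$\beta$-concave} if $\hat F$ is concave. We write $\Var_q\xi=\sum q_i\xi_i^2-\langle q,\xi\rangle^2$.

\begin{lem}\label{dual}
Let $0<\beta<\infty$ and $T=1/\beta$. The following statements hold, as do those obtained by replacing ``convex'' with ``concave'' and reversing the inequalities.
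\begin{enumerate}
\item The $\beta$-convex functions form a closed class.
\item If $F$ is $\beta$-convex and $q\in\partial F(x)$, then $F(x+y)-F(x)\ge L^q_\beta(y)$ for all $y$.
\item A function $F\in\cK$ of class $C^2$ is $\beta$-convex if and only if $D^2F(x)[\xi,\xi]\ge\beta\Var_{\nabla F(x)}\xi$ for all $x,\xi$.
\item The free energy $F_H$ is $\beta$-convex if and only if $H-T\Sh$ is convex.
\end{enumerate}
\end{lem}

\proof
(1) The map $F\mapsto\hat F$ respects composition and limits, and $\hat F$ is nondecreasing.

(2) We may assume $x=0$ and $F(0)=0$. Then $\hat F(X)\ge\prod X_i^{q_i}$, with equality at $(1,\dots,1)$. If $\hat F$ is convex, taking directional derivatives at this point gives $\hat F(X)\ge\langle q,X\rangle$. If $\hat F$ is concave, an affine majorant that touches it at this point is tangent to $\prod X_i^{q_i}$, and so equals $\langle q,X\rangle$.

(3) Let $X_i=e^{\beta x_i}$. The second derivative of $\hat F$ at $X$ in the direction $(\beta X_i\xi_i)_i$ is $\beta\hat F(X)\,(D^2F(x)[\xi,\xi]-\beta\Var_{\nabla F(x)}\xi)$.

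(4) If $H-T\Sh$ is convex, it is the supremum of its linear minorants $\langle p,c\rangle$. Hence
\begin{equation}\label{suprep}
F_H(x)=\sup_c\,T\log\sum_i e^{\beta(x_i+c_i)},
\end{equation}
and $\hat F_H$ is a supremum of linear functions. If $H-T\Sh$ is concave, the same formula holds with an infimum over the convex set of its linear majorants. The maximum over $p$ and the infimum over $c$ can be exchanged by the minimax theorem \cite{Sion}, since $\Delta_n$ is compact and the function involved is continuous, concave in $p$ and affine in $c$.

Conversely, given $q$ in the interior of $\Delta_n$, choose $x$ with $q\in\partial F_H(x)$. The Legendre transform of (2) reads
\[ H(p)+\langle p,x\rangle\ge F_H(x)+T\Sh(p)+T\langle p,\log q\rangle, \]
with equality at $p=q$. So $H-T\Sh$ has a supporting affine minorant at every interior point, and it is convex. In the concave case the inequality is reversed.
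\endproof

\section{The temperature interval}\label{intervalSec}

\begin{defn}
The temperature interval $[T_-,T_+]$ of a family $\cS$ has the endpoints
\begin{align*}
T_-&=\sup\{T\ge0:\ S-T\Sh\text{ is concave for all }S\in\cS\},\\
T_+&=\inf\{T\ge0:\ S-T\Sh\text{ is convex for all }S\in\cS\},
\end{align*}
where $\inf\emptyset=\infty$.
\end{defn}

Our measures vanish at the vertices, so the first condition implies $S\ge T\Sh$ and the second implies $S\le T\Sh$. Hence $T_-\le T_+$, $T_-<\infty$ and $T_+>0$. In particular the interval contains a positive real number. Finite endpoints are attained.

The Shannon sum arises from any other sum through a central limit theorem.

\begin{prop}\label{clt}
Suppose that $F\in\cK$ has, at a point $a$, an expansion
\[ F(a+y)=F(a)+\langle q,y\rangle+\tfrac12Q(y)+o(|y|^2), \]
where $Q$ is a quadratic form. Let $\Var_q\xi>0$ and $\beta=Q(\xi)/\Var_q\xi$. Then every closed class containing $F$ contains $L_\beta$.
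\end{prop}

\proof
The form $Q$ is nonnegative, and it is unchanged when a constant is added to all coordinates. So we may assume $\langle q,\xi\rangle=0$ and $\Var_q\xi=1$. For an integer $k\ge1$, define an operator on bounded functions of one variable by
\[ (A_ku)(s)=F\Bigl(\bigl(a_i+u(s+\xi_i/\sqrt k)\bigr)_i\Bigr)-F(a). \]
It preserves order and does not increase uniform distances. Taylor's formula gives
\[ A_ku=u+\frac1{2k}\bigl(u''+\beta(u')^2\bigr)+o(1/k), \]
uniformly in $s$ and over any set of functions $u$ whose first three derivatives are uniformly bounded.

Let $u_0$ be smooth, with compactly supported derivative, and let $Z$ be a standard Gaussian variable. Put
\[ u_\tau(s)=\frac1\beta\log\E\,e^{\beta u_0(s+\sqrt\tau Z)}, \]
read as $\E\,u_0(s+\sqrt\tau Z)$ if $\beta=0$. This function solves $\partial_\tau u=\frac12(u''+\beta(u')^2)$, and each of its derivatives is bounded on $[0,1]\times\R$. Thus $\|A_ku_\tau-u_{\tau+1/k}\|_\infty=o(1/k)$ uniformly in $\tau$. Adding up $k$ such errors gives $A_k^ku_0\to u_1$.

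Let $\chi$ be equal to $x$ on $(-\infty,0)$ and to $y$ on $[0,\infty)$. Enclose $\chi$ between two monotone smooth functions that agree with it outside $[-\delta,\delta]$. Since $A_k$ preserves order, letting $k\to\infty$ and then $\delta\to0$ gives $(A_k^k\chi)(0)\to L_\beta(x,y)$. As a function of $(x,y)$, the left hand side is built from $F$ and translations.
\endproof

For example, let $S$ be binary, commutative and $C^2$ near $\frac12$, with $S''(\frac12)<0$. Take $a=0$ and $\xi=(1,-1)$. The tree in the proof is then the complete binary tree of depth $k$, and each leaf is labelled by the majority of the answers that lead to it. In the limit, majority voting gives the Shannon sum at temperature $-S''(\frac12)/4$.

\begin{thm}\label{interval}
Let $\cS$ be a family with temperature interval $[T_-,T_+]$.
\begin{enumerate}
\item If $\cS$ generates $H$, then $H-T_-\Sh$ is concave. If moreover $T_+<\infty$, then $T_+\Sh-H$ is concave.
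\item For $0\le T<\infty$ and $n\ge2$, the family $\cS$ generates $T\Sh$ on $\Delta_n$ if and only if $T_-\le T\le T_+$.
\end{enumerate}
\end{thm}

\proof
Part (1) follows from Proposition \ref{closed} and parts (1) and (4) of Lemma \ref{dual}. It implies the necessity in (2).

For the sufficiency, let $\cC=\langle\cS\rangle$, and consider the closed set
\[ \Lambda=\{\beta\in[0,\infty):L_\beta\in\cC\}. \]
We first show that it is not empty. For a nonzero $S\in\cS$, the open set where $F_S(x)>\max_i x_i$ contains $0$. By Alexandrov's theorem \cite{Alex}, a convex function has a second order expansion almost everywhere, so $F_S$ has one at some point $a$ of this set. The gradient $q$ at $a$ satisfies $F_S(a)=\langle q,a\rangle+S(q)$, so it is not a vertex. Hence $\Var_q\xi>0$ for some $\xi$, and Proposition \ref{clt} applies.

Next, $\Lambda$ is an interval. If $\beta_1,\beta_2\in\Lambda$, apply Proposition \ref{clt} at $a=0$ to the function $L_{\beta_1}(L_{\beta_2}(x_1,x_2),L_{\beta_2}(x_3,x_4))$, with
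\[ \xi=(1,1,-1,-1)\cos\phi+(1,-1,1,-1)\sin\phi. \]
It gives $\beta_1\cos^2\phi+\beta_2\sin^2\phi\in\Lambda$. Let $\beta_-=\min\Lambda$ and $\beta_+=\sup\Lambda$.

Let $F\in\cC$ be of class $C^2$, and let $q=\nabla F(x)$. By Proposition \ref{clt}, the ratio $D^2F(x)[\xi,\xi]/\Var_q\xi$ lies in $\Lambda$ whenever the denominator is positive. If the denominator vanishes, so does the numerator. Indeed, $\xi$ is then a constant vector plus a vector supported where $q_i=0$, and for these $i$ the function $\partial_iF\ge0$ has a minimum at $x$. By Lemma \ref{dual}(3), $F$ is $\beta$-convex for $0<\beta<\beta_-$ and $\beta$-concave for $\beta>\beta_+$.

These properties extend to every $F\in\cC$, because the smooth members are dense in $\cC$. To see this, fix $\gamma\in\Lambda$ and a smooth probability density $\rho$ supported near $0$. The function
\[ x\mapsto\frac1\gamma\log\int e^{\gamma F(x+y)}\rho(y)\,dy, \]
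read as an ordinary average if $\gamma=0$, is smooth and close to $F$. It lies in $\cC$, since it is a limit of $L^q_\gamma$-means of finitely many translates of $F$.

Lemma \ref{dual}(4) now gives $\beta_-\le1/T_+$ and $1/T_-\le\beta_+$. Thus $\Lambda$ contains every finite $\beta\in[1/T_+,1/T_-]$. If $T_-=0$, then $\cC$ also contains $\max=\lim_{\beta\to\infty}L_\beta$, and hence the free energy of the zero measure in every arity. We conclude by Proposition \ref{closed}.
\endproof

This gives a characterization of the Shannon entropy that involves no functional equation.

\begin{cor}
A nonzero information measure is generated by every nonzero measure that it generates if and only if it is a multiple of $\Sh$.
\end{cor}

\proof
Every nonzero measure generates $T\Sh$ for some $T>0$. By Theorem \ref{interval}, the measures generated by $T\Sh$ are exactly its versions in all arities.
\endproof

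We write $\cG[T_-,T_+]$ for the smallest closed class containing $L_\beta$ for all finite $\beta\in[1/T_+,1/T_-]$. The proof of the theorem shows that
\begin{equation}\label{Gincl}
\cG[T_-,T_+]\subseteq\langle\cS\rangle .
\end{equation}

\section{The tropical phase}\label{tropSec}

When $T_-=0$ the tropical addition is available, and the necessary condition of Theorem \ref{interval} becomes sufficient.

\begin{thm}\label{tropical}
Let $\cS$ be a family with $T_-=0$. Then $\langle\cS\rangle=\cG[0,T_+]$, and the following hold for information measures $H$ of any arity.
\begin{enumerate}
\item If $T_+<\infty$, then $\cS$ generates $H$ if and only if $T_+\Sh-H$ is concave.
\item If $T_+=\infty$, then $\cS$ generates every $H$.
\end{enumerate}
\end{thm}

\proof
The class $\cG[0,T_+]$ contains $\max$. A supremum of continuous functions on $\R^n$ is the supremum of countably many of them, so this class is stable under suprema with finite values.

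If $T_+<\infty$ and $T_+\Sh-H$ is concave, then \eqref{suprep} expresses $F_H$ as a supremum of translates of a function $L^q_{1/T_+}$. If $T_+=\infty$, we use instead $F_H=\sup_p(L^p_0+H(p))$. In both cases $F_H\in\cG[0,T_+]$. This applies in particular to the members of $\cS$, so equality holds in \eqref{Gincl}. The assertions follow from Proposition \ref{closed} and Theorem \ref{interval}(1).
\endproof

Thus the families with $T_-=0$ are classified, up to mutual generation, by the single number $T_+$. Together with Theorem \ref{interval}, we also see that a family generates all information measures if and only if its temperature interval is $[0,\infty]$.

\section{The successor function along a tree}\label{pathSec}

We now prepare for the case $T_->0$. A binary $F\in\cK$ is determined by its successor function $h(t)=F(t,0)$, through $F(x,y)=y+h(x-y)$; see \cite[\S9]{MT}. We identify $F$ with $h$.

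Put $V(p)=p(1-p)$ and fix $0<B<\infty$. Let $\cU$ be the set of $C^2$ functions on $\R$ with
\[ 0\le h'\le1,\qquad 0\le h''\le B\,V(h'). \]
The corresponding operations are $B$-concave, by Lemma \ref{dual}(3). The differential inequality gives a Harnack inequality:
\begin{equation}\label{harnack}
\psi(s)\le e^{B|s-t|}\psi(t)\qquad\text{for }\psi=h',\ \ 1-h',\ \ V(h').
\end{equation}
Since second derivatives are bounded, pointwise convergence of members of $\cU$ implies locally uniform convergence of their first derivatives. The successor function of $L^q_\beta$ satisfies $h''=\beta V(h')$.

Throughout, $I$ is a compact interval, and $C$ denotes constants that depend only on $B$ and on the length $|I|$.

\subsection{The random path}

In this section and the next, a \emph{tree} is a finite full binary tree with the following data. Each leaf $v$ carries a function $u_v(t)=t+c$ or $u_v(t)=c$, with its own constant $c$. Each internal vertex $v$ carries some $h_v\in\cU$, and we put
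\[ d_v=u_{v1}-u_{v2},\qquad u_v=u_{v2}+h_v(d_v),\qquad q_v=h_v'(d_v),\qquad \sigma_v=V(q_v)(d_v')^2. \]
The function $u$ at the root is the \emph{function of the tree}. Constants can be moved down to the leaves. Hence the binary members of the closed class generated by a subset of $\cU$ are the limits of functions of trees with vertices in that subset.

Differentiation gives $u_v'=q_vu_{v1}'+(1-q_v)u_{v2}'$, and therefore
\begin{equation}\label{Vrec}
V(u_v')=q_vV(u_{v1}')+(1-q_v)V(u_{v2}')+\sigma_v .
\end{equation}
Let $\bP_t$ be the law of the path that starts at the root and goes from $v$ to $v1$ with probability $q_v(t)$, and to $v2$ otherwise. This is the guessing game played at equilibrium. Under $\bP_t$ the slope $u_v'(t)$ is a martingale along the path, whose step from $v$ has variance $\sigma_v(t)$.

Sums and maxima without an index will run over the internal vertices of the path. By induction on the tree,
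\begin{equation}\label{sums}
V(u'(t))=\E_t\sum\sigma_v(t),\qquad u''(t)=\E_t\sum h_v''(d_v(t))\,d_v'(t)^2 .
\end{equation}
In particular every $u_v$ lies in $\cU$, and $|d_v'|\le1$.

The point of the next lemma is that the bounds do not depend on the size of the tree.

\begin{lem}\label{contig}
For every tree and all $s,t\in I$,
\[ \E_t\sum\sigma_v(s)\le C,\qquad \KL(\bP_t;\bP_s)\le C. \]
Consequently, for any sequence of trees, points $s_k,t_k\in I$ and events $A_k$, the condition $\bP_{s_k}(A_k)\to0$ implies $\bP_{t_k}(A_k)\to0$.
\end{lem}

\proof
By \eqref{harnack}, the values of $V(q_v)$ on $I$ agree up to a factor $C$. Since $|q_v'|\le B\,(V(q_v)\sigma_v)^{1/2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{qosc}
(q_v(s)-q_v(t))^2\le C\,V(q_v(s))\,\Bigl|\int_t^s\sigma_v\Bigr| .
\end{equation}
Evaluate \eqref{Vrec} at $s$, and replace the weights $q_v(s)$, $1-q_v(s)$ by $q_v(t)$, $1-q_v(t)$. As $V$ is $1$-Lipschitz on $[0,1]$, the error is at most
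\[ |q_v(s)-q_v(t)|\,|d_v'(s)|\le\tfrac12\sigma_v(s)+C\Bigl|\int_t^s\sigma_v\Bigr| . \]
Now telescope under $\bP_t$, using that $V(u_v')=0$ at the leaves. For $G(s)=\E_t\sum\sigma_v(s)$ we find $\frac12G(s)\le\frac14+C|\int_t^sG|$. Gronwall's lemma gives the first bound.

The divergence between Bernoulli laws of parameters $a$ and $b$ is at most $(a-b)^2/V(b)$. By the chain rule and \eqref{qosc}, we get $\KL(\bP_t;\bP_s)\le C\int_IG\le C$. (If $V(q_v)=0$, then $q_v$ is constant and $v$ contributes nothing.) The last assertion follows from the inequality $\bP_t(A)\log(1/\bP_s(A))\le\KL(\bP_t;\bP_s)+\log2$.
\endproof

\subsection{Replacing the vertices}

We shall replace each vertex of a tree by a tangent Shannon sum, in the manner of Lindeberg's proof of the central limit theorem. Put $a_v=\int_I\sigma_v$.

\begin{lem}\label{replace}
For each $k$, let $\bT_k$ and $\tilde\bT_k$ be trees with the same shape and the same leaves, and let $s_k\in I$. Compute $d_v$, $a_v$ and $\bP$ in $\bT_k$. Suppose that, at each internal vertex $v$,
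\begin{enumerate}
\item $h_v$ and $\tilde h_v$ have the same value at $d_v(s_k)$, and the same slope there, which lies in $(0,1)$;
\item $h_v''/V(h_v')$ and $\tilde h_v''/V(\tilde h_v')$ differ by at most $\omega_v$ on $d_v(I)$.
\end{enumerate}
If $\sum\omega_va_v\to0$ in $\bP_{s_k}$-probability, then the difference between the functions of $\bT_k$ and $\tilde\bT_k$ tends to $0$ on $I$.
\end{lem}

\proof
By induction from the leaves, $u_v(s_k)=\tilde u_v(s_k)$ for all $v$, and $\bP_{s_k}=\tilde\bP_{s_k}$. Fix $t\in I$ and put
\[ \epsilon_v=|u_v(t)-\tilde u_v(t)|\le|I|,\qquad c_v=|h_v(d_v(t))-\tilde h_v(d_v(t))|. \]
The ratio $h''/V(h')$ is the derivative of $\log(h'/(1-h'))$. Integrating (2) twice and using \eqref{harnack}, we get
\[ c_v\le C\,\omega_vV(q_v(s_k))\,(d_v(t)-d_v(s_k))^2\le C\omega_va_v . \]
By Lemma \ref{contig} for the trees $\tilde\bT_k$, it follows that $\sum c_v\to0$ in $\tilde\bP_t$-probability.

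Suppose that the arguments of a $B$-concave operation with gradient $q$ are changed by a vector $y$. By convexity and Lemma \ref{dual}(2), its value changes by an amount between $L^q_0(y)$ and $L^q_B(y)$. The absolute value of the change is thus at most $L^q_B(|y_1|,|y_2|)$. Applied to $\tilde h_v$, this gives
\[ e^{B\epsilon_v}\le e^{Bc_v}\Bigl(\tilde q_v(t)\,e^{B\epsilon_{v1}}+(1-\tilde q_v(t))\,e^{B\epsilon_{v2}}\Bigr). \]
Given $\eta>0$, iterate this inequality from the root. Stop at a leaf, where $\epsilon_v=0$, or at the first vertex whose term would make the running sum of the $c_v$ exceed $\eta$. We obtain
\[ e^{B\epsilon_{\rm root}}\le e^{B\eta}\Bigl(1+e^{B|I|}\,\tilde\bP_t\bigl(\textstyle\sum c_v>\eta\bigr)\Bigr). \]
Hence $\limsup_k\epsilon_{\rm root}\le\eta$.
\endproof

\section{Rigidity at positive temperature}\label{rigidSec}

\begin{defn}
Let $S$ be a nonzero binary information measure, with temperature interval $[T_-,T_+]$. It is regular if it is $C^2$ on $(0,1)$ and the function $\theta_S$ of \eqref{theta} extends to a continuous map $[0,1]\to[0,\infty]$. It is divisible if $F_S\in\cG[T_-,T_+]$.
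\end{defn}

For a regular measure, $T_-$ and $T_+$ are the minimum and the maximum of $\theta_S$ on $[0,1]$. By \eqref{Gincl}, a measure is divisible exactly when $\langle S\rangle=\cG[T_-,T_+]$. By Theorem \ref{tropical}, this always holds if $T_-=0$. The name is suggested by infinitely divisible laws; see Lemma \ref{small}.

\begin{thm}\label{rigid}
Let $S$ and $\tilde S$ be regular binary information measures.
\begin{enumerate}
\item They generate each other if and only if $\tilde S(p)\equiv S(p)$, or $\tilde S(p)\equiv S(1-p)$, or they are both divisible and have the same temperature interval.
\item Suppose that $S$ has $T_->0$, and that $\theta_S$ attains its minimum or its maximum at a point of $(0,1)$. If $S$ is divisible, it is a multiple of $\Sh$.
\item Suppose that $S$ is commutative and has $T_->0$. If $S$ and $\tilde S$ generate each other, then $\tilde S=S$.
\end{enumerate}
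\end{thm}

The idea for (1) is as follows. Passing from $S$ to $\tilde S$ and back expresses $\oplus_S$ as a limit of nontrivial trees in $\oplus_S$ itself. Repeating this expression breaks $\oplus_S$ into small steps, and small steps can be replaced by Shannon sums.

\smallskip

In what follows $S$ is regular with $T_->0$, and $B=1/T_-$. Let $f$ be its successor function. Since $-S''\ge T_-/V$, the derivative $S'$ takes all real values. The relation $t+S'(f'(t))=0$ then shows that $f'$ is an increasing homeomorphism of $\R$ onto $(0,1)$, and that
\begin{equation}\label{ode}
f''=b(f')\,V(f'),\qquad b=1/\theta_S .
\end{equation}
The function $b$ is continuous on $[0,1]$, with range $[1/T_+,B]$. In particular $f\in\cU$. An \emph{$f$-tree} is a tree with $f$ at every internal vertex.

\subsection{Trees with small steps}

For a tree $\bT$ with function $u$, put
\[ J(\bT,s)=\E_s\sum\sigma_v(s)\,|d_v'(s)|,\qquad N(\bT,s)=\E_s\sum\sigma_v(s)\bigl(1-|d_v'(s)|\bigr). \]
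By \eqref{sums} we have $J+N=V(u')$. The two possible outcomes of the step of the martingale from $v$ differ by $|d_v'|$. So $N$ measures how far the martingale is from reaching $\{0,1\}$ in a single jump.

To \emph{substitute} a tree $\bR$ for a vertex $v$, we attach a copy of the subtree at $v1$ to each leaf $t+c$ of $\bR$, and a copy of the subtree at $v2$ to each leaf $c$, shifting the copies by $c$. Suppose that this is done at some of the vertices of $\bT$, and call the result $\bW$. It has the same function as the tree $\hat\bT$ obtained from $\bT$ by putting the function of $\bR$ at these vertices. We mark the data of $\hat\bT$ with hats. A vertex $w$ of a copy of $\bR$ placed at $v$ has difference function $d_w\circ\hat d_v$. Hence, in the sum defining $J$, the substitution has the effect
\begin{equation}\label{subst}
|\hat d_v'(s)|^3\,V(\hat q_v(s))\quad\longmapsto\quad|\hat d_v'(s)|^3\,J(\bR,\hat d_v(s)).
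\end{equation}
Suppose now that $\bT$ is fixed and the function of $\bR$ tends to the function it replaces. Then $\hat u_v$, $\hat u_v'$ and $\hat q_v$ tend to $u_v$, $u_v'$ and $q_v$, locally uniformly.

\begin{lem}\label{small}
Suppose that there are $f$-trees $\bW_k$, with functions tending to $f$, such that
\begin{equation}\label{nontriv}
\liminf_{k\to\infty}\ \inf_{s\in K}N(\bW_k,s)>0\qquad\text{for every compact }K\subset\R.
\end{equation}
Then $S$ is divisible.
\end{lem}

\proof
Fix $I\ni0$ and $\delta>0$. Call a vertex of an $f$-tree \emph{active} if $V(q_v(0))\ge\delta$. At an inactive vertex, $\sigma_v\le C\delta$ on $I$. At an active one, $d_v(I)$ lies in the interior of a compact interval $K$ that depends only on $f$, $I$ and $\delta$. By \eqref{nontriv}, there is $\eta\in(0,1)$ such that $J(\bW_k,\cdot)\le(1-\eta)V(f')$ on $K$ for all large $k$.

Let $J^*(\bT)$ be the supremum over $s\in I$ of the contribution of the active vertices to $J(\bT,s)$. Substitute $\bW_k$ for all active vertices of an $f$-tree $\bT$, and let $k\to\infty$. The function of the tree changes by $o(1)$ on $I$, and inactive vertices remain inactive. By \eqref{subst}, the new value of $J^*$ is at most $(1-\eta)J^*(\bT)+o(1)$.

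Start with the one-vertex tree whose function is $f$, and repeat this step finitely many times. We reach an $f$-tree $\bT_\delta$ whose function is within $\delta$ of $f$ on $I$, and which has $J^*(\bT_\delta)\le\delta$. Since $\sigma_v\le|d_v'|$, this tree satisfies
\[ \E_s\max\sigma_v(s)^2\le\delta+C\delta^2\qquad(s\in I). \]
Let $\delta\to0$ along a sequence. By Lemma \ref{contig}, $\max\sigma_v(s)\to0$ in $\bP_0$-probability for each $s\in I$. As $\sigma_v\le\frac14$, dominated convergence gives
\[ \E_0\max a_v\le\int_I\E_0\max\sigma_v(s)\,ds\longrightarrow0. \]
On the other hand $\E_0\sum a_v\le C$, again by Lemma \ref{contig}.

Replace each vertex $v$ of $\bT_\delta$ by the translate of $L_{\beta_v}$ that is tangent to $f$ at $d_v(0)$, where $\beta_v=b(q_v(0))$. The function of the new tree lies in $\cG[T_-,T_+]$. Let $\omega$ be the modulus of continuity of $b$ on $[0,1]$. By \eqref{ode} and \eqref{qosc}, condition (2) of Lemma \ref{replace} holds with $\omega_v=\omega(C\sqrt{a_v})$. Moreover
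\[ \sum\omega_va_v\le\omega\bigl(C\sqrt{\max a_v}\,\bigr)\sum a_v\longrightarrow0 \]
in $\bP_0$-probability. So $f$ is a limit on $I$ of members of $\cG[T_-,T_+]$. Since $I$ is arbitrary, $f$ belongs to this class.
\endproof

\subsection{Trees with one jump}

Now let $\tilde S$ be a second regular measure with the same temperature interval, and let $g\in\cU$ be its successor function. We assume in this subsection that
\begin{equation}\label{distinct}
\tilde S(p)\not\equiv S(p)\qquad\text{and}\qquad\tilde S(p)\not\equiv S(1-p).
\end{equation}
For $h\in\{f,g\}$ and $0<p<1$, define
\[ h_p^+(z)=h'\bigl((h')^{-1}(p)+z\bigr),\qquad h_p^-(z)=1-h^+_{1-p}(-z). \]
These are the derivatives of $h$ and of the opposite successor function $t+h(-t)$, translated so as to take the value $p$ at $0$. All four successor functions tend to $0$ at $-\infty$ and differ from $t$ by $o(1)$ at $+\infty$. Two of them therefore coincide as soon as their derivatives are translates of one another. So \eqref{distinct} implies $g_p^+\ne f_p^\pm$ and $f_p^+\ne g_p^\pm$.

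\begin{lem}\label{jump}
Let $\{u,h\}=\{f,g\}$. Let $\bT_k$ be $h$-trees with functions tending to $u$, and suppose that $s_k\to s$ and $N(\bT_k,s_k)\to0$. Put $p=u'(s)$.
\begin{enumerate}
\item There are sets $A_k^+$ and $A_k^-$ of internal vertices, each visited with $\bP_{s_k}$-probability bounded away from $0$ for large $k$, with the following property. Uniformly on $A_k^+$, we have $d_v'(s_k)\to1$ and $d_v(s_k)\to(h')^{-1}(p)$. Uniformly on $A_k^-$, we have $d_v'(s_k)\to-1$ and $d_v(s_k)\to(h')^{-1}(1-p)$.
\item For every $z$, the number $u_p^+(z)$ is a convex combination of $h_p^+(z)$ and $h_p^-(z)$ with both coefficients positive.
\end{enumerate}
\end{lem}

\proof
Choose $\epsilon_k>0$ with $\epsilon_k\to0$ and $N(\bT_k,s_k)/\epsilon_k\to0$. Stop the path at the first vertex $w$ that is a leaf or has $|d_w'(s_k)|\ge1-\epsilon_k$. Under $\bP_{s_k}$, the variance of $u_w'(s_k)$ is the expected sum of the $\sigma_v(s_k)$ before $w$. This is at most $N(\bT_k,s_k)/\epsilon_k$, so $u_w'(s_k)\to p$ in probability.

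Hence there are sets $A_k$ of stopping vertices, of probability tending to $1$, on which $u_v'(s_k)\to p$ uniformly. Since $0<p<1$, they contain no leaves for large $k$. Divide $A_k$ into $A_k^+$ and $A_k^-$ according to the sign of $d_v'(s_k)$.

On $A_k^+$ we have $u_{v1}'(s_k)\ge1-\epsilon_k$ and $u_{v2}'(s_k)\le\epsilon_k$. By \eqref{harnack}, $u_{v1}'\to1$ and $u_{v2}'\to0$ locally uniformly. It follows that $q_v(s_k)\to p$, and then that
\[ d_v(s+z)\to(h')^{-1}(p)+z,\qquad u_v'(s+z)\to h_p^+(z), \]
uniformly for $v\in A_k^+$ and bounded $z$. In the same way, on $A_k^-$ we have $d_v(s+z)\to(h')^{-1}(1-p)-z$ and $u_v'(s+z)\to h_p^-(z)$.

By Lemma \ref{contig}, $\bP_{s+z}(A_k)\to1$ for each $z$. The martingale property at $s+z$ now gives
\[ u_p^+(z)=u'(s+z)=\lim_{k\to\infty}\Bigl(\bP_{s+z}(A_k^+)\,h_p^+(z)+\bP_{s+z}(A_k^-)\,h_p^-(z)\Bigr). \]
Suppose that $\bP_{t_k}(A_k^-)\to0$ along a subsequence, for some bounded sequence $t_k$. By Lemma \ref{contig} the same holds at every point $s+z$. Then $u_p^+=h_p^+$, which is excluded by \eqref{distinct}. The same argument applies to $A_k^+$. Taking $t_k=s_k$ proves (1), and taking $t_k=s+z$ proves (2).
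\endproof

\begin{lem}\label{roundtrip}
If $S$ and $\tilde S$ generate each other and satisfy \eqref{distinct}, then $S$ is divisible.
\end{lem}

\proof
Take $g$-trees $\bT_k$ with functions tending to $f$, and $f$-trees $\bR_k$ with functions tending to $g$. Let $\bW_k$ be the $f$-tree obtained by substituting $\bR_k$ for every internal vertex of $\bT_k$. We choose $\bR_k$ after $\bT_k$, with its function close enough to $g$. By \eqref{subst} we can then arrange that the functions of $\bW_k$ tend to $f$, and that for $|s|\le k$ we have $|\hat d_v(s)-d_v(s)|\le1/k$ and
\begin{equation}\label{Nsum}
N(\bW_k,s)\ge N(\bT_k,s)+\E_s\sum|d_v'(s)|^3\,N(\bR_k,\hat d_v(s))-\frac1k .
\end{equation}
Here the expectation is taken in $\bT_k$. By Lemma \ref{small}, it suffices to prove \eqref{nontriv}.

If \eqref{nontriv} fails, then along a subsequence we have $s_k\to s$ and $N(\bW_k,s_k)\to0$. Both nonnegative terms on the right of \eqref{Nsum} then tend to $0$ at $s_k$. Put $p=f'(s)$. Because of the first term, Lemma \ref{jump} applies to $\bT_k$. Thus $f_p^+(z)$ lies between $g_p^+(z)$ and $g_p^-(z)$, for every $z$.

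Because of the second term and Lemma \ref{jump}(1), each of $A_k^+$ and $A_k^-$ contains a vertex $v$ with $N(\bR_k,\hat d_v(s_k))\to0$. The corresponding points $\hat d_v(s_k)$ tend to $(g')^{-1}(p)$ and $(g')^{-1}(1-p)$, respectively. We can therefore apply Lemma \ref{jump}(2) to the trees $\bR_k$ at both of these points. At the first, it says that $g_p^+(z)$ is a convex combination of $f_p^+(z)$ and $f_p^-(z)$ with positive coefficients. At the second, after replacing $z$ by $-z$ and subtracting from $1$, it says the same of $g_p^-(z)$.

Suppose that $f_p^+(z)\ne f_p^-(z)$ for some $z$. Then both $g_p^+(z)$ and $g_p^-(z)$ lie in an open interval that has $f_p^+(z)$ as an endpoint, so $f_p^+(z)$ cannot lie between them. Hence $f_p^+=f_p^-$. But then $g_p^+=f_p^+$, contrary to \eqref{distinct}.
\endproof

\subsection{Proof of Theorem \ref{rigid}}

(1) The sufficiency follows from Proposition \ref{closed}, since in each of the three cases $\langle S\rangle=\langle\tilde S\rangle$. Conversely, measures that generate each other have the same temperature interval, by Theorem \ref{interval}. If $T_-=0$, both are divisible by Theorem \ref{tropical}. If $T_->0$ and \eqref{distinct} holds, both are divisible by Lemma \ref{roundtrip} and symmetry.

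\smallskip

(2) There is a point $s\in\R$ at which $\beta=b(f'(s))$ is an endpoint of $[1/T_+,B]$. Since $S$ is divisible, $f$ is the limit of the functions $u_k$ of trees whose vertices are Shannon sums $L_{\beta_v}$, with $\beta_v\in[1/T_+,B]$. The differences $\beta_v-\beta$ all have the same sign, so \eqref{sums} gives
\[ \delta_k(t):=\E_t\sum|\beta_v-\beta|\,\sigma_v(t)=\pm\bigl(u_k''(t)-\beta V(u_k'(t))\bigr), \]
with a fixed sign. As $u_k'\to f'$ locally uniformly,
\[ \lim_{k\to\infty}\int_s^{s+r}\delta_k=\pm\int_s^{s+r}\bigl(f''-\beta V(f')\bigr)=o(r)\qquad(r\to0^+). \]
Passing to a subsequence, we find $s_k\to s$ with $\delta_k(s_k)\to0$.

Let $I$ contain all the $s_k$. Let $\bT_k$ be the tree obtained by replacing each vertex with the translate of $L_\beta$ that is tangent to it at $d_v(s_k)$. This changes neither $\bP_{s_k}$ nor the numbers $\sigma_v(s_k)$. In $\bT_k$, every $u_v$ solves $u''=\beta V(u')$, by \eqref{sums}. Hence $|d_v''|\le\beta|d_v'|$ in $\bT_k$. Together with \eqref{harnack}, this gives $a_v\le C\sigma_v(s_k)$ in that tree, and so
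\[ \E_{s_k}\sum|\beta_v-\beta|\,a_v\le C\delta_k(s_k)\longrightarrow0. \]
Apply Lemma \ref{replace}, with the original trees in the role of $\tilde\bT_k$. It shows that the functions of $\bT_k$ tend to $f$ on $I$. Since $I$ can be arbitrarily large, $f''=\beta V(f')$ everywhere. Thus $\theta_S$ is constant, and $S=\beta^{-1}\Sh$.

\smallskip

(3) For commutative $S$ we have $\theta_S(0)=\theta_S(1)$, so $\theta_S$ attains its minimum or its maximum in $(0,1)$. If $\tilde S\ne S$, then (1) and (2) give $S=T\Sh$. But then $\tilde S$ has the temperature interval $\{T\}$, so $\tilde S=T\Sh$ as well. \qed

\medskip

The third case of (1) occurs for every interval with $0<T_-<T_+<\infty$, so commutativity cannot be dropped from (3). Put $r=T_+/T_-$. In the variables $X=e^{x/T_+}$ and $Y=e^{y/T_+}$, consider the additions
\[ X\oplus_a Y=\bigl(X^r+(aY)^r\bigr)^{1/r}+(1-a)Y,\qquad 0<a<1. \]
They are distinct, and each has $0$ as a two-sided identity. Each is given by a tree with two Shannon vertices. By \eqref{sums}, the ratio $f''/V(f')$ is an average of $1/T_+$ and $1/T_-$, with weights in the ratio $(1-a)(X/a)^r:(X\oplus_a1)$. It tends to $1/T_-$ as $X\to0$ and to $1/T_+$ as $X\to\infty$. The corresponding measures are therefore regular and divisible, with temperature interval $[T_-,T_+]$, and they all generate each other.

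\section{The Tsallis and R\'enyi entropies}\label{exSec}

The Tsallis entropy of order $\alpha>0$, $\alpha\ne1$, is ${\rm Ts}_\alpha(p)=(1-\sum p_i^\alpha)/(\alpha-1)$. Its binary version is regular, with local temperature
\[ \theta_\alpha(p)=\alpha\bigl((1-p)p^{\alpha-1}+p(1-p)^{\alpha-1}\bigr). \]

\begin{prop}\label{tsallis}
The following hold.
\begin{enumerate}
\item For $\alpha>1$, the temperature interval of ${\rm Ts}_\alpha$ is $[0,m_\alpha]$ in every arity, where $m_\alpha=\max\theta_\alpha$. The measures ${\rm Ts}_\alpha/m_\alpha$, for all $\alpha>1$ and all arities, generate each other.
\item For $0<\alpha<1$, the binary ${\rm Ts}_\alpha$ has temperature interval $[\alpha2^{1-\alpha},\infty]$. If a positive multiple of it and a regular binary measure generate each other, they are equal.
\end{enumerate}
\end{prop}

\proof
(1) Restriction to an edge of the simplex gives $T_-=0$ and $T_+\ge m_\alpha$. For the opposite inequality we must show that
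\[ \alpha\sum p_i^{\alpha-1}w_i\le m_\alpha,\qquad w_i=\frac{\zeta_i^2/p_i}{\sum_j\zeta_j^2/p_j}, \]
for interior $p$ and nonzero $\zeta$ with $\sum\zeta_i=0$. Let $p_1$ be the largest coordinate. If $p_1\le\frac12$, the left hand side is at most $\alpha2^{1-\alpha}=\theta_\alpha(\frac12)$. If $p_1>\frac12$, then $p_i\le1-p_1<p_1$ for $i\ge2$, and the Cauchy--Schwarz inequality gives $w_1\le1-p_1$. The left hand side is then at most $\theta_\alpha(p_1)$. Now apply Theorem \ref{tropical}.

(2) By Jensen's inequality, $\theta_\alpha(p)\ge\alpha(2p(1-p))^{\alpha-1}\ge\alpha2^{1-\alpha}$, with equality at $\frac12$. At the endpoints $\theta_\alpha$ tends to $\infty$. Now apply Theorem \ref{rigid}(3).
\endproof

For instance $m_2=1$. So the quadratic entropy $2p(1-p)$ generates exactly the measures $H$ for which $\Sh-H$ is concave.

\smallskip

The R\'enyi entropy is ${\rm Ry}_\alpha(p)=(1-\alpha)^{-1}\log Z$, where $Z=\sum p_i^\alpha$. For it, the number of answers allowed to a question matters.

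\begin{prop}
Let $0<\alpha<1$. The binary ${\rm Ry}_\alpha$ is regular, has temperature interval $[\alpha,\infty]$, and does not generate the ternary ${\rm Ry}_\alpha$. The family of the ${\rm Ry}_\alpha$ of all arities generates every information measure.
\end{prop}

\proof
For $\sum\zeta_i=0$ we have
\[ -D^2{\rm Ry}_\alpha(p)[\zeta,\zeta]=\frac\alpha Z\sum p_i^{\alpha-2}\zeta_i^2+\frac{\alpha^2}{(1-\alpha)Z^2}\Bigl(\sum p_i^{\alpha-1}\zeta_i\Bigr)^2 . \]
In the binary case $Z\le2^{1-\alpha}$, so the local temperature is at least $2^{\alpha-1}\theta_\alpha\ge\alpha$. It equals $\alpha$ at $\frac12$ and tends to $\infty$ at the endpoints.

In higher arity take $p_1=p_2=a$ and $\zeta=e_1-e_2$. The ratio of the second derivatives of ${\rm Ry}_\alpha$ and $\Sh$ in this direction is $\alpha a^{\alpha-1}/Z$. For $n=3$ and $\frac13<a<\frac12$ it is less than $\alpha$, so Theorem \ref{interval}(1) excludes the ternary measure. For $a=\frac14$, with the remaining mass spread evenly, it tends to $0$ as $n\to\infty$. The whole family thus has temperature interval $[0,\infty]$, and Theorem \ref{tropical} applies.
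\endproof

A single binary measure can also generate everything. The probability of error $\min(p,1-p)$ has a linear piece and a corner, so its temperature interval is $[0,\infty]$.

\section{Further questions}\label{furtherSec}

\subsection{Generation in one direction}

For $T_->0$ we have classified regular binary measures up to mutual generation. We have not described everything that such a measure generates, and Theorem \ref{rigid}(3) shows that inclusion of temperature intervals is not sufficient. A first step would be an intrinsic description of $\cG[T_-,T_+]$. In multiplicative notation, this class consists of the limits of nested power means with exponents in a given range.

\subsection{Higher arity and weaker regularity}

Our proof of rigidity uses the continuity of the local temperature up to the boundary, through the modulus $\omega$ in Lemma \ref{small}. It also uses that there are only two states. We do not know the corresponding classification without these assumptions. In particular we do not know whether the binary Tsallis entropy of order $\alpha<1$ generates the ternary one, as it does for $\alpha>1$.

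\end{document}
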